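# A Short Proof of the Efficiency of Empirical Bayes Filtering in Gaussian White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Belitser and Enikeeva showed that a Gaussian signal of unknown smoothness can be filtered from white noise with asymptotically the risk of the Wiener filter, if the smoothness is estimated by marginal maximum likelihood. We derive their theorem from one Gaussian integral and Jensen's inequality, without studying the accuracy of the smoothness estimate. The proof also gives a nonasymptotic oracle inequality with absolute constants.

## 1. INTRODUCTION

Suppose that a random signal $\theta=(\theta_1,\theta_2,\ldots)$ is to be recovered from the data

$$X_i=\theta_i+n^{-1/2}\xi_i,\qquad \xi_i\sim\mathcal N(0,1),\qquad \theta_i\sim\mathcal N\big(0,i^{-(2\beta+1)}\big),\qquad i\in\mathbb N, \tag{1}$$

where $n\in\mathbb N$ and all the variables $\theta_i,\xi_i$ are independent. When the smoothness $\beta>0$ is given, the mean-square error is minimized by the Wiener filter, which plays the role of an oracle. Otherwise one can maximize the marginal likelihood of $X$ over a grid of values of $\beta$ and insert the maximizer into the filter. Belitser and Enikeeva [1] proved that the ratio of the resulting risk to the oracle risk tends to one.

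The proof in [1] locates the estimated smoothness. The probability of selecting a distant grid point is bounded by an infinite product, whose factors are estimated on a suitable block of frequencies, separately for points above and below the true value. The risk is then split over two events, and the unfavorable one is handled by a fourth-moment bound. We know of no other proof of this theorem. A pointwise version of the problem is studied, at the level of rates, in [2]. For nonrandom signals, posterior contraction rates under the marginal likelihood method are obtained in [3, 4].

Our argument compares the loss directly with the likelihood. Let $D(\beta)$ be $n$ times the squared distance between the filter with parameter $\beta$ and the oracle, and let $Z(\beta)$ be minus twice the log-likelihood ratio of $\beta$ to the true value. A short computation gives

$$\mathbf E\exp\{(D(\beta)-4Z(\beta))/16\}\le1\qquad\text{for all }\beta>0.$$

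So a filter with high likelihood is close to the oracle, wherever its parameter lies. It remains to bound the mean of $Z$ at a single, nonrandom grid point. We need no consistency of the smoothness estimate, no distinction between undersmoothing and oversmoothing, no splitting into events, and no fourth moments.

The passage from an exponential inequality to a risk bound is the resolvability method of Barron and Cover [5], in the form based on Jensen's inequality that is due to Li; see [6, Theorem II.1]. There it bounds a Hellinger-type distance between densities. Controlling the excess risk of empirical Bayes rules through the Hellinger distance is also a known idea; see Jiang and Zhang [7] and Chen and Wu [8] for normal mixtures. What we add is that, in model (1), the random loss $D(\beta)$ itself can be placed in the exponent. This takes care of the fact that the same data both select the filter and are filtered. The Gaussian integral in Lemma 1 and the cutting of a series at a power of $n$ in Lemma 2 have counterparts in [1]. No result of the cited papers is used in our proofs.

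## 2. MAIN RESULTS

### 2.1. Statement of the Problem and Notation

Let $\beta_0>0$ be the true smoothness, and put $p=2\beta_0+1$. The symbol $\mathbf E$ refers to the joint law of $(X,\theta)$ under $\beta_0$, and the risk of an estimator is $R(\widehat\theta)=\mathbf E\|\widehat\theta-\theta\|^2$, with the norm of $\ell_2$. Set

$$u_i=u_i(\beta)=\frac1{1+ni^{-(2\beta+1)}},\qquad v_i=u_i(\beta_0).$$

These numbers lie in $(0,1)$, and the variables $\sqrt n\,X_i\sim\mathcal N(0,1/v_i)$ are independent. The Wiener filter $\widehat\theta(\beta)$ has components

$$\widehat\theta_i(\beta)=(1-u_i(\beta))X_i .$$

Given $X$, the variable $\theta_i$ has mean $\widehat\theta_i(\beta_0)$ and variance $1/(n+i^p)$. Hence the oracle risk is

$$R_n=R(\widehat\theta(\beta_0))=\sum_{i=1}^\infty\frac1{n+i^p}=\int_0^\infty\frac{dx}{n+x^p}+O(n^{-1})=\frac{\pi\,n^{1/p-1}}{p\sin(\pi/p)}+O(n^{-1}). \tag{2}$$

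Here the sum and the integral differ by at most $1/n$, since the integrand decreases.

### 2.2. Empirical Bayes Approach

Minus twice the logarithm of the marginal likelihood ratio of $\beta$ to $\beta_0$ equals

$$Z(\beta)=\sum_{i=1}^\infty\Big[(u_i-v_i)\,nX_i^2-\log\frac{u_i}{v_i}\Big]. \tag{3}$$

The numbers $\mathbf E|(u_i-v_i)nX_i^2|=|u_i/v_i-1|\le n|i^{-p}-i^{-(2\beta+1)}|$ are summable. Therefore (3) converges almost surely and in the mean.

For a finite set $S_n\subset(0,\infty)$ with $M_n$ elements, the estimator of [1] is

$$\widehat\theta=\widehat\theta(\widehat\beta),\qquad \widehat\beta=\arg\min_{\beta\in S_n}Z(\beta), \tag{4}$$

with ties broken by any measurable rule. Replacing $\beta_0$ in (3) by another reference value shifts $Z$ by a term free of $\beta$, so (4) can be computed without knowing $\beta_0$. The grids considered in [1] are the following.

**Condition S.** The set $S_n$ consists of the points $\varkappa_n+k\varepsilon_n$, $k=0,\ldots,M_n-1$, where $\varkappa_n$ and $\varepsilon_n$ are positive and tend to zero, while $M_n\varepsilon_n\to\infty$.

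### 2.3. Main Result

Part (b) below is the theorem of [1].

**Theorem.** *Let $\widehat\theta$ be given by* (4).

(a) *If $S_n$ contains a point of $[\beta_0,\beta_0+\varepsilon]$, then*

$$0\le R(\widehat\theta)-R_n\le 2(n^{4\varepsilon}-1)^2R_n+\frac{16\log M_n+2}{n}. \tag{5}$$

(b) *Under Condition S, suppose that $\varepsilon_n=o(1/\log n)$ and*

$$\varkappa_n^{-1}M_n^{1/2}\exp\Big\{-\frac{\varepsilon_n^2(\log n)^2n^{1/(2\beta_0+2)}}{128(2\beta_0+1)^2}\Big\}=o\big(n^{-2\beta_0/(2\beta_0+1)}\big). \tag{6}$$

*Then, as $n\to\infty$,*

$$R(\widehat\theta)=R(\widehat\theta(\beta_0))(1+o(1))=\frac{\pi\,n^{-2\beta_0/(2\beta_0+1)}}{(2\beta_0+1)\sin(\pi/(2\beta_0+1))}\,(1+o(1)). \tag{7}$$

*Remark 1.* In [1] the denominator in (7) is printed with $(2\beta_0+1)^2$. The square comes from a slip in formula (7) of that paper, which would give $\int_0^\infty(1+x^2)^{-1}dx=\pi/4$. The correct constant is the one in (2). Also, the risk is written $R(\widehat\theta,\theta)$ in the theorem of [1]; the first line of its proof identifies it as our $R(\widehat\theta)$.

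**Proof.** (a) Put

$$D(\beta)=n\|\widehat\theta(\beta)-\widehat\theta(\beta_0)\|^2=\sum_{i=1}^\infty(u_i-v_i)^2\,nX_i^2,\qquad W(\beta)=\frac{D(\beta)-4Z(\beta)}{16}. \tag{8}$$

Like $Z(\beta)$, these variables are integrable, since $|u_i-v_i|\le1$. The difference $\widehat\theta_i-\widehat\theta_i(\beta_0)$ is a function of $X$ bounded in absolute value by $|X_i|$. It is therefore orthogonal to $\widehat\theta_i(\beta_0)-\theta_i=\mathbf E(\theta_i\,|\,X)-\theta_i$, and

$$R(\widehat\theta)-R_n=n^{-1}\,\mathbf E D(\widehat\beta)\ge0. \tag{9}$$

By Jensen's inequality and Lemma 1 of Section 3,

$$\mathbf EW(\widehat\beta)\le\log\mathbf Ee^{W(\widehat\beta)}\le\log\sum_{\beta\in S_n}\mathbf Ee^{W(\beta)}\le\log M_n. \tag{10}$$

Take $\beta'\in S_n\cap[\beta_0,\beta_0+\varepsilon]$. Since $Z(\widehat\beta)\le Z(\beta')$, we get

$$\mathbf ED(\widehat\beta)=16\,\mathbf EW(\widehat\beta)+4\,\mathbf EZ(\widehat\beta)\le16\log M_n+4\,\mathbf EZ(\beta').$$

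Together with (9) and Lemma 2, this is (5).

(b) By Condition S, part (a) applies with $\varepsilon=\varepsilon_n$ for all large $n$, and $n^{4\varepsilon_n}\to1$ because $\varepsilon_n\log n\to0$. For large $n$, both $\varkappa_n$ and the left-hand side of (6) are at most one. Taking logarithms and using (2), we obtain

$$\log M_n\le(\varepsilon_n\log n)^2\,n^{1/(p+1)}=o(n^{1/p})=o(nR_n).$$

Thus the right-hand side of (5) is $o(R_n)$, and (7) follows from (2). △

## 3. AUXILIARY RESULTS

**Lemma 1.** *For every $\beta>0$ we have $\mathbf Ee^{W(\beta)}\le1$.*

**Proof.** By (3) and (8), $W(\beta)$ is the sum of the independent variables

$$W_i=t_i\,nX_i^2+\frac14\log\frac{u_i}{v_i},\qquad t_i=\frac{(u_i-v_i)^2}{16}-\frac{u_i-v_i}4.$$

Since $\sqrt{u_i}+\sqrt{v_i}\le2$,

$$v_i-2t_i=\frac{u_i+v_i}2-\frac{(u_i-v_i)^2}8\ge\frac{u_i+v_i}2-\frac{(\sqrt{u_i}-\sqrt{v_i})^2}2=\sqrt{u_iv_i}>0 .$$

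As $\sqrt n\,X_i\sim\mathcal N(0,1/v_i)$, it follows that

$$\mathbf Ee^{W_i}=\Big(\frac{u_i}{v_i}\Big)^{1/4}\Big(\frac{v_i}{v_i-2t_i}\Big)^{1/2}\le1 .$$

Multiply these inequalities over $i\le m$ and let $m\to\infty$, using Fatou's lemma. △

**Lemma 2.** *If $\beta=\beta_0+\delta$ with $0\le\delta\le\varepsilon$, then $2\,\mathbf EZ(\beta)\le(n^{4\varepsilon}-1)^2\,nR_n+1$.*

**Proof.** Put

$$x_i=\frac{u_i}{v_i}-1=\frac{n(i^{2\delta}-1)}{n+i^{p+2\delta}}\ge0 .$$

By (3), $2\,\mathbf EZ(\beta)=2\sum_i\big(x_i-\log(1+x_i)\big)\le\sum_ix_i^2$. For $i\le n^2$ we have $x_i^2\le(n^{4\varepsilon}-1)^2\,n/(n+i^p)$, so these terms contribute at most $(n^{4\varepsilon}-1)^2nR_n$. For $i>n^2$ we use $x_i\le n/i$ and $\sum_{i>n^2}n^2/i^2\le1$. △

This completes the proof of the theorem. The next remark is a supplement and is not used above.

*Remark 2.* Lemma 1 also shows that assumption (6) can be dropped. The idea is to replace the sum in (10) by an integral. Differentiation in $\beta$ gives $W_i'=u_i'G_i$, where

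$$0\le u_i'\le\frac{2n\log i}{i^{2\beta+1}}\le 2n\,4^{-\beta}\,\frac{\log i}{i},\qquad G_i=\frac{u_i-v_i-2}{8}\,nX_i^2+\frac1{4u_i}.$$

Since $|G_i|\le n(1+X_i^2)$, the first bound on $u_i'$ shows that, almost surely, $\sum_iW_i'$ converges locally uniformly on $(0,\infty)$, and so equals $W'$. The $G_i$ are independent, with

$$|\mathbf EG_i|=\frac{2-u_i}8\,\Big|\frac1{u_i}-\frac1{v_i}\Big|\le\frac n{4i},\qquad \operatorname{Var}G_i\le4n^2 .$$

Summing means and variances, we get $(\mathbf EW'(\beta)^2)^{1/2}\le Cn^24^{-\beta}$ with an absolute constant $C$. Because $W(\beta_0)=0$, the Cauchy–Schwarz inequality and Lemma 1 give

$$\mathbf Ee^{W(\widehat\beta)/2}\le1+\frac12\int_0^\infty\mathbf E\big[|W'(\beta)|\,e^{W(\beta)/2}\big]\,d\beta\le1+Cn^2 .$$

By Jensen's inequality, $\log M_n$ may therefore be replaced in (10), and hence in (5), by $2\log(1+Cn^2)=o(nR_n)$. Thus (7) holds under Condition S and $\varepsilon_n=o(1/\log n)$ alone.
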